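# Finite-Memory Simulation of Rough Gaussian Process Dynamical Models over Arbitrarily Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact simulation of a Gaussian process dynamical model conditions each step on all earlier steps, so the memory grows with the horizon. Beckers and Hirche proposed to keep only the last $m$ transitions. This article asks whether a fixed memory can reproduce trajectories of every length. We answer the question, in any dimension, for models without process noise that have a bounded Lipschitz prior mean, Lipschitz state feedback and a rough kernel, such as a Matérn kernel of smoothness $\nu<1$. Keeping the *first* $m$ transitions suffices: the approximated and exact trajectories can be coupled so that their normalized edit distance is $O(m^{-\kappa})$ in probability for some $\kappa>0$, uniformly in the horizon. Keeping the *last* $m$ transitions fails: the long-horizon error stays above a positive constant independent of $m$. No stability or mixing is assumed. Instead, we prove that almost every sample has a compact transfer operator and that the orbit of a prescribed initial state equidistributes almost surely.

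## I. Introduction

Simulation is the usual way to evaluate a controller on a learned model. In a Gaussian process dynamical model (GPDM), the transition map $f$ is drawn once from a Gaussian process (GP) posterior [2], and the state follows $x_{t+1}=f(x_t)$. Since every step uses the same sample, an exact simulation has to remember every transition it has generated [3], [4].

Beckers and Hirche [1] restored the Markov property by conditioning on a sliding window of $m$ transitions. They studied the error of one step along a common history and observed that it vanishes until the window is full. A finite memory is useful, however, when the horizon is much longer than $m$, and there the accuracy of whole trajectories was left open. Approximate function samples [4], [5] do not settle this question. For a $\nu$-Hölder map, the usual propagation bound turns a uniform error $e$ into an error of order $e^{\nu^t}$, which is uninformative after about $\log\log(1/e)$ steps.

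A guarantee for all horizons requires the long-time behavior of the exact model. Equilibria have been studied for the memoryless approximation [6] and for compositions with a fresh GP sample in each layer [7]. For one random smooth surface map applied repeatedly, mixing over long but finite times is proved in [8]. We are not aware of a published horizon-uniform approximation theorem for noise-free nonparametric GPDMs.

**Contributions:** We work under a roughness condition on the kernel, Assumption 1. The main result, Theorem 3, shows that the model which stores its first $m$ transitions approximates the law of entire trajectories in edit distance. The rate is polynomial in $m$, in probability, and independent of the horizon. Theorem 4 shows that no sliding window achieves a vanishing error. Both rest on results for the exact model: its transfer operator gains regularity (Theorem 1), and it mixes exponentially up to a finite cycle structure (Theorem 2). The link is that the transfer operator of the new model is a conditional expectation of the exact one.

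Several tools are borrowed. The moment method for local times comes from [9]–[11], and the regularizing effect of rough paths is developed in [12]. Transfer operators are analyzed through dyadic atoms in [13]. We use inequalities of Lasota–Yorke type [14], the decomposition theorem of [15], and a perturbation argument in the spirit of [16]. The block coupling follows the theory of weak Bernoulli processes [17], [18], and the edit distance is a metric version of that in [19].

**Notation:** The norm of $L^1(\mathbb R^n)$ is $\|\cdot\|_1$. The letter $C$ denotes deterministic constants, and $a$ denotes positive exponents that depend only on $n$ and $\nu$. The letters $K<\infty$ and $\theta<1$ denote random constants that depend on the sample $f$, but not on the memory, the horizon or a partition. All four may change from line to line.

Section II introduces the models, and Section III analyzes the exact dynamics. Section IV treats the approximations, and Section V discusses the scope of the results.

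## II. Preliminaries and Definitions

### A. Gaussian Process Dynamical Models

Fix $x_0\in\mathbb R^n$. The *exact model* is $x_{t+1}=f(x_t)$, where the components $f_i$ are independent Gaussian fields on $\mathbb R^n$. The training data and the feedback law are absorbed into the law of $f$.

**Assumption 1.** There are $\nu\in(0,1)$ and $c_0,C_0>0$ such that, for all $i,x,y$ and $0<r\le1$,

$$\mathbb E f_i(x)^2\le C_0,\qquad \mathbb E\,(f_i(x)-f_i(y))^2\le C_0|x-y|^{2\nu},\tag{1}$$

$$\operatorname{Var}\big(f_i(x)\mid f_i(z),\ |z-x|\ge r\big)\ge c_0r^{2\nu}.\tag{2}$$

We take a continuous version of $f$. Condition (2) is known as strong local nondeterminism.

**Proposition 1.** *Let the components of $F:\mathbb R^{n+n_u}\to\mathbb R^n$ have independent GP priors with bounded Lipschitz means. Let each kernel be a Matérn kernel of smoothness $\nu\in(0,1)$, possibly plus a squared exponential kernel. Condition on finitely many observations with Gaussian noise of variance $\sigma^2>0$. Then $f(x)=F(x,u(x))$ satisfies Assumption 1 for every Lipschitz feedback $u$.*

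*Proof.* The prior satisfies (1), and conditioning reduces variances. The posterior mean differs from the prior mean by a finite combination of kernel sections, so it is bounded and $\nu$-Hölder. This gives (1).

Put $d=n+n_u$. The Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ embeds continuously into the reproducing kernel Hilbert space (RKHS) of the prior. Conditioning adds $\sigma^{-2}\sum_j\psi(X_j)^2$ to the squared norm of $\psi$, where $X_j$ are the training inputs. Hence a rescaled smooth bump $\psi$ with $\psi(\xi)=1$, supported in the open ball of radius $r$ around $\xi$, has squared posterior norm at most $Cr^{-2\nu}$. For points $\xi_j$ outside this ball, Cauchy–Schwarz gives

$$1=\Big(\psi(\xi)-\sum_j\lambda_j\psi(\xi_j)\Big)^2\le Cr^{-2\nu}\operatorname{Var}\Big(F_i(\xi)-\sum_j\lambda_jF_i(\xi_j)\Big).$$

The map $x\mapsto(x,u(x))$ does not decrease distances, so (2) follows. ∎

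Assumption 1 is in force from now on.

### B. Finite-Memory Models

Let $S$ be a finite list of transitions $(z_j,z_j')$ with distinct inputs $z_j$. Write $\mathcal N_S(x)$ for the Gaussian law of $f(x)$ given $f(z_j)=z_j'$ for all $j$. With $D=\min(1,\min_j|x-z_j|)$, its components are independent and have variances in

$$[\,c_0D^{2\nu},\ C_0D^{2\nu}\,].\tag{3}$$

Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$. Each input $x_t$ is determined by earlier observations. Therefore, given $\mathcal F_t$, the field $f$ is the GP conditioned on the first $t$ transitions [1], [3].

**Definition 1.** Let $y_0=x_0$, and draw $y_{t+1}$ from $\mathcal N_{S_t}(y_t)$, where $S_t$ consists of the transitions $(y_s,y_{s+1})$ with

- $\max(0,t-m)\le s<t$ for the *sliding model* of [1];
- $0\le s<\min(t,m)$ for the *frozen model*.

Both agree in law with the exact model up to time $m+1$. Once its memory is full, the frozen model is a Markov chain whose Gram matrix never changes. It resembles an inducing-point model [20], with the inducing points supplied by the trajectory itself. The possibility of memory rules other than a window is mentioned in [1].

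**Lemma 1.** *In the sliding model, let $k\ge\max(m,1)$. Let $D_t$ be the minimum of $1$ and the distances from $y_t$ to its $\min(t,k)$ predecessors. Then $\mathbb E D_t^{-1/2}\le(Ck)^{1/(1-\nu)}$ for all $t$.*

*Proof.* A real Gaussian variable $Y$ with standard deviation $\sigma$ satisfies $\mathbb E|Y-b|^{-1/2}\le C\sigma^{-1/2}$ for all $b$. By (3) and Jensen's inequality,

$$\mathbb E D_{t+1}^{-1/2}\le Ck\,\mathbb E D_t^{-\nu/2}\le Ck\,(\mathbb E D_t^{-1/2})^\nu .$$

Induction from $D_0=1$ gives the claim. ∎

In particular, the stored inputs are almost surely distinct, so both models are well defined.

### C. Distance Between Trajectories

For two trajectories, define

$$\bar d_T(x,y)=\frac1T\sum_{t<T}\min(1,|x_t-y_t|),$$

$$d_T(x,y)=\frac1T\min\Big[T-k+\sum_{j=1}^k\min(1,|x_{s_j}-y_{t_j}|)\Big].$$

The outer minimum runs over all $k$ and all $s_1<\dots<s_k$, $t_1<\dots<t_k$ in $\{0,\dots,T-1\}$. Thus the *edit distance* $d_T$ allows steps to be skipped at unit cost. We call a $1$-Lipschitz function $\varphi:\mathbb R^n\to[0,1]$ a *cost*. Its time average $J_T(x)=T^{-1}\sum_{t<T}\varphi(x_t)$ satisfies

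$$|J_T(x)-J_T(y)|\le d_T(x,y)\le\bar d_T(x,y).\tag{4}$$

For probability measures, $\|\pi-\pi'\|_*$ is the supremum of $|\int\varphi\,d(\pi-\pi')|$ over all costs.

### D. Spaces of Densities

Choose exponents, depending only on $n$ and $\nu$, such that

$$\nu\big(n+(1+3^n)\gamma\big)<n,\qquad 0<\nu\gamma<\alpha<\beta<\gamma<1.\tag{5}$$

Let $\mathcal Q_l$, $l\ge0$, be the half-open dyadic cubes of side $2^{-l}$, and let $\mathsf E_l$ average over these cubes. Put $\Delta_0=\mathsf E_0$ and $\Delta_l=\mathsf E_l-\mathsf E_{l-1}$. The weight $w(x)=1+|\lfloor x\rfloor|$ has a constant value $w_P$ on each dyadic cube $P$.

For an integrable function or finite signed measure $\rho$, write $\rho(P)$ for its integral over $P$. Set $\nabla_P\rho=|\rho(P)|$ if $P\in\mathcal Q_0$. If $P\in\mathcal Q_l$ with $l\ge1$, set $\nabla_P\rho=2^{nl}\max_{P'}|\rho(P)-\rho(P')|$, where $P'\in\mathcal Q_l$ touches $P$. Define

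$$\|\rho\|=\sup_l2^{\alpha l}\|w^{n+1}\Delta_l\rho\|_\infty,\qquad \|\rho\|_+=\sup_{l}\sup_{P\in\mathcal Q_l}2^{\beta l}w_P^{n+2}\nabla_P\rho .$$

The corresponding Banach spaces are $\mathcal B_+\subset\mathcal B\subset L^1$. Since $|\Delta_l\rho|\le\nabla_P\rho$ on $P$, we have $\|\rho\|\le\|\rho\|_+$. Summing the series $\rho=\sum_l\Delta_l\rho$ gives

$$|\rho|\le C\|\rho\|w^{-n-1},\qquad |\rho(x)-\rho(y)|\le C\|\rho\|_+w(x)^{-n-2}|x-y|^\beta\quad(|x-y|\le1).\tag{6}$$

Truncating the series in scale and space shows that the closed unit ball of $\mathcal B$ is compact in $L^1$. For $P\in\mathcal Q_l$ and $0<\eta\le1$,

$$\|1_P\rho\|\le C2^{\alpha l}\|\rho\|,\tag{7}$$

$$\|\rho\|\le\eta\|\rho\|_++C\eta^{-a}\|\rho\|_1.\tag{8}$$

For (7), use (6) on levels $k\le l$ and $\Delta_k(1_P\rho)=1_P\Delta_k\rho$ on the others. For (8), cubes with $2^{(\beta-\alpha)l}w_P\ge1/\eta$ contribute at most $\eta\|\rho\|_+$. On the remaining cubes, use $|\Delta_l\rho|\le2^{nl+1}\|\rho\|_1$. It follows from (8) that $\mathcal B_+$ embeds compactly into $\mathcal B$.

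A *Markov operator* is a positive linear operator on $L^1$ that preserves integrals.

**Lemma 2.** *Let $L'$ be a Markov operator with $\|L'\rho\|_+\le M'\|\rho\|$. Let $\mathcal P$ be a finite partition of $\mathbb R^n$ with $\sum_{P\in\mathcal P}\|1_P\rho\|\le\Lambda\|\rho\|$, where $M',\Lambda\ge1$. For $c=(P_1,\dots,P_t)\in\mathcal P^t$, put $\rho_c=L'1_{P_t}\cdots L'1_{P_1}\rho$. Then*

$$\sum_{c\in\mathcal P^t}\|\rho_c\|\le2^{-t}\|\rho\|+C(\Lambda M')^a\|\rho\|_1 .$$

*Proof.* Denote the left side by $s_t$. We have $\sum_c\|\rho_c\|_1\le\|\rho\|_1$. Hence (8) with $\eta=1/(2\Lambda M')$ gives $s_{t+1}\le s_t/2+C(\Lambda M')^a\|\rho\|_1$. ∎

The trivial partition gives a bound on $\|L'^t\rho\|$ that is uniform in $t$.

## III. Long-Time Behavior of GPDMs

### A. Smoothing by a Single Sample

A rough sample spreads a cube of side $r$ over a region of the much larger diameter $r^\nu$. The first theorem turns this into a gain of regularity.

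**Theorem 1.** *Almost surely, the push-forward by $f$ defines a Markov operator $L$ on $L^1$. There is a random variable $M\ge1$ with finite moments of all orders such that*

$$\|L\rho\|_+\le M\|\rho\|\qquad\text{for all }\rho\in\mathcal B.$$

*In particular, $L$ is compact on $\mathcal B$.*

*Proof.* Let $Q\in\mathcal Q_k$ and $P\in\mathcal Q_l$ have sides $r$ and $s$. Let $\lambda_Q$ be the image under $f$ of Lebesgue measure on $Q$.

*Step 1: one pair of cubes.* We show that, for even $q$,

$$\big(\mathbb E(\nabla_P\lambda_Q)^q\big)^{1/q}\le C_q\,r^{n-\nu n}(s/r^\nu)^\gamma.\tag{9}$$

For distinct $z_1,\dots,z_q\in Q$, let $\Sigma$ be the covariance of $(f(z_1),\dots,f(z_q))$, and put

$$d_j=\min\big(r,\min_{i\ne j}|z_i-z_j|\big),\qquad e_j=\min\big(r,\min_{i<j}|z_i-z_j|\big).$$

By (2) and successive conditioning, $\det\Sigma\ge\prod_j(c_0e_j^{2\nu})^n$. The diagonal entries of $\Sigma^{-1}$ are reciprocal conditional variances, so those belonging to $z_j$ are at most $1/(c_0d_j^{2\nu})$.

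Let $l\ge1$ and let $P+v$ touch $P$. Fourier inversion and the bound $|1-e^{\mathrm i\xi\cdot v}|\le C|\xi|^\gamma s^\gamma$ give

$$\begin{aligned}s^{-nq}\,\mathbb E\big(\lambda_Q(P)-\lambda_Q(P+v)\big)^q&\le C_qs^{\gamma q}\int_{Q^q}\int_{\mathbb R^{nq}}\prod_j|\xi_j|^\gamma\,e^{-\xi^\top\Sigma\xi/2}\,d\xi\,dz\\&\le C_qs^{\gamma q}\int_{Q^q}\prod_je_j^{-\nu n}d_j^{-\nu\gamma}\,dz .\end{aligned}$$

The second line uses Hölder's inequality for a Gaussian vector with covariance $\Sigma^{-1}$.

If $z_{i(j)}$ is a nearest neighbor of $z_j$, then $d_j\ge e_{\max(j,i(j))}$. A point is a nearest neighbor of at most $3^n$ others, because any two of them subtend an angle of at least $60^\circ$ at it. Hence $\prod_j(d_j/r)\ge\prod_j(e_j/r)^{1+3^n}$. The last integrand is therefore at most $r^{-\nu(n+\gamma)q}\prod_j(e_j/r)^{-b}$, where $b=\nu(n+(1+3^n)\gamma)<n$. Integrating over $z_q,\dots,z_1$ in this order contributes at most $C_qr^n$ each time. This proves (9) for $l\ge1$. For $l=0$, the same computation without differences gives the smaller bound $C_qr^{n-\nu n}$.

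*Step 2: all cubes at once.* Fix a small $\varepsilon>0$. For $Z\in\mathcal Q_0$, let $H_Z$ be the sum of $\sup_Z|f|$ and the $(\nu-\varepsilon)$-Hölder constant of $f$ on $Z$. By (1) and Kolmogorov's criterion, each moment of $H_Z$ is bounded uniformly in $Z$. Let $\Xi\ge1$ be the least number such that, for all $Z,Q,P$,

$$H_Z\le\Xi w_Z^\varepsilon,\qquad\nabla_P\lambda_Q\le\Xi\,(w_Qw_P2^{k+l})^\varepsilon\,r^{n-\nu n}(s/r^\nu)^\gamma.\tag{10}$$

Bounding the supremum by a sum of $q$-th powers, with $q\varepsilon>n$, shows that $\Xi$ has all moments.

*Step 3: summation.* Fix $Z\in\mathcal Q_0$. If $Q\subset Z$ and $\nabla_P\lambda_Q\ne0$, then $f(Q)$ meets $P$ or a cube touching it. Thus $w_P\le C\Xi w_Z^\varepsilon$. Write $\preceq$ for an inequality up to a factor $C\Xi^a(w_Z2^{k+l})^{a\varepsilon}$, with $a$ independent of $\varepsilon$.

Summing (10) over all levels with $Q=Z$ shows that $\lambda_Z$ has a density bounded by $C\Xi^2w_Z^{2\varepsilon}$. So $L$ is well defined, and

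$$S:=\sum_{Q\in\mathcal Q_k,\,Q\subset Z}\nabla_P\lambda_Q\preceq1 .$$

Suppose that $s\le r^\nu$. Every $Q$ contributing to $S$ is mapped into one ball of radius $C\Xi w_Z^\varepsilon r^{\nu-\varepsilon}$. By the density bound, these cubes have total volume $\preceq r^{\nu n}$, so their number is $\preceq r^{\nu n-n}$. Now (10) gives $S\preceq(s/r^\nu)^\gamma$. For $s>r^\nu$, the same bound follows from $S\preceq1$.

Finally, $1_Z\Delta_k\rho$ is a combination of the indicators $1_Q$ with coefficients at most $2^{-\alpha k}w_Z^{-n-1}\|\rho\|$ in modulus. Therefore

$$2^{\beta l}w_P^{n+2}\nabla_P(L\rho)\le C\Xi^a\|\rho\|\,2^{(\beta-\gamma+a\varepsilon)l}\sum_Zw_Z^{-n-1+a\varepsilon}\sum_k2^{(\nu\gamma-\alpha+a\varepsilon)k}.$$

By (5), this is at most $C\Xi^a\|\rho\|$ for small $\varepsilon$. ∎

The first bound in (10) also gives $|f(x)|\le\max(K,|x|)/2$. Hence there is a ball that every orbit enters and never leaves.

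### B. A Prescribed Initial State

Theorem 1 concerns initial densities, whereas a simulation starts from a point. The next lemma bridges this gap. The values of $f$ in a tiny ball supply the missing randomness, and the orbit is unlikely to return to that ball.

**Lemma 3.** *Let $0\le m\le T$ and $T\ge2$. There are a $\sigma$-field $\mathcal G$ with $\mathcal F_m\subset\mathcal G\subset\sigma(f)$, an event $\Omega\in\mathcal G$ and a $\mathcal G$-measurable density $g$ such that*

$$\mathbb P\big(\Omega^c\cap\{\sup_t|x_t|\le T/2\}\big)\le C/T.$$

*On $\Omega$, we have $\|g\|\le CT^a$, and the following two laws are within $K/T$ in total variation:*

- *the conditional law of $(x_{m+1},\dots,x_{m+2T})$ given $\mathcal G$;*
- *the law of $(z,f(z),\dots,f^{2T-1}(z))$, with $f$ held fixed and $z\sim g$.*

*Proof.* Let $O$ be the open ball of radius $r=T^{-a_0}$ around $x_m$, where $a_0=a_0(n,\nu)$ is large. Let $\mathcal G$ be generated by $\mathcal F_m$ and the values of $f$ outside $O$. Given $\mathcal G$, the state $x_{m+1}$ is Gaussian with some mean $b$ and variances at most $C_0$. Let $\Omega$ be the event that $|b|\le T$ and $x_0,\dots,x_{m-1}\notin O$. The probability bound follows from Lemma 1 and from Chebyshev's inequality for $x_{m+1}-b$.

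On $\Omega$, the variances are at least $c_0r^{2\nu}$ by (2). Let $g$ be this Gaussian density. Interpolating between the bounds for $g$ and its gradient gives

$$\|g\|\le CT^{n+1}r^{-\nu(n+\alpha)}.\tag{11}$$

By Lemma 2 and (6), the orbit of $z\sim g$ visits $O$ within $2T$ steps with probability at most

$$\sum_{t<2T}\int_OL^tg\le KT^{n+2}r^{\,n-\nu(n+\alpha)}\le K/T.$$

The exponent of $r$ is positive by (5).

An orbit stopped at its first visit to $O$ is determined by its starting point and by $\mathcal G$. Thus the two laws agree on paths that avoid $O$. They give the same mass, at most $K/T$, to the remaining paths. ∎

**Theorem 2.** *The following statements hold almost surely.*

*(a) The operator $L$ permutes finitely many continuous, compactly supported densities with disjoint positivity sets. There is a Markov projection $\Pi$ onto their span, commuting with $L$, such that*

$$\|L^t(\rho-\Pi\rho)\|\le K\theta^t\|\rho\|\qquad(\rho\in\mathcal B).\tag{12}$$

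*Averaging over the cycles of the permutation gives invariant measures $\pi_1,\dots,\pi_J$. Every absolutely continuous invariant probability measure is a mixture of these.*

*(b) The empirical measures $\hat\pi_T=T^{-1}\sum_{t=1}^T\delta_{x_t}$ converge weakly to one of the $\pi_j$, denoted by $\pi$. With $\kappa_0=1/(6n+12)$, we have $\|\hat\pi_T-\pi\|_*\le KT^{-\kappa_0}$ for $T=2,4,8,\dots$*

*Proof.* (a) We use the following theorem of [15]. Suppose that a Markov operator $L$ admits a compact subset of $L^1$ whose distance from $L^t\rho$ tends to zero for every density $\rho$. Then $L$ permutes finitely many densities $h_i$ with disjoint supports, and there are bounded linear functionals $b_i$ with $\|L^t(\rho-\sum_ib_i(\rho)h_i)\|_1\to0$ for all $\rho\in L^1$.

By Lemma 2 and approximation in $L^1$, a closed ball of $\mathcal B$ is such a set. The $h_i$ are periodic, so they lie in this ball and hence in $\mathcal B_+$. They are continuous by (6), and they are supported in the absorbing ball. The operator $\Pi\rho=\sum_ib_i(\rho)h_i$ is the strong limit of $L^{t!}$, so it is a Markov projection commuting with $L$.

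The operator $L(I-\Pi)$ is compact on $\mathcal B$, and its powers tend strongly to zero by (8). Its spectral radius is thus less than one, which proves (12). An invariant density equals its image under $\Pi$, which proves the last claim.

(b) First start an orbit from $\pi_j$, whose density we call $h$. For $P\in\mathcal Q_l$, the covariance at lag $t$ of the visits to $P$ is $\int_PL^t(1_Ph)-\pi_j(P)^2$. Since $0\le\Pi(1_Ph)\le h$, only the cycle of $\pi_j$ occurs in $\Pi(1_Ph)$. By (7) and (12), the covariance is a bounded periodic sequence of mean zero plus a term at most $K2^{\alpha l}\theta^t$ in modulus. The frequency of $P$ over $T$ steps therefore has variance at most $K2^{\alpha l}/T$.

Summing over the cubes that meet the support, the expected $\|\cdot\|_*$-distance between the empirical measure and $\pi_j$ is at most

$$C2^{-l}+K2^{(n+1)l}T^{-1/2}\le KT^{-3\kappa_0},\qquad\text{for }2^l\asymp T^{3\kappa_0}.$$

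Next start from the density $g$ of Lemma 3 with $m=0$. By (12), after $\lceil K\log T\rceil$ steps the law is within $1/T$ of a probability measure bounded by $K\sum_j\pi_j$. By Markov's inequality, with probability at least $1-KT^{-2\kappa_0}$, the empirical measures over $T$ and $2T$ steps are both within $T^{-\kappa_0}$ of the same $\pi_j$.

For an integer $\lambda$, let $\Gamma_{T,\lambda}$ be the event that no probability measure with density at most $\lambda$ lies within $T^{-\kappa_0}$ of both $\hat\pi_T$ and $\hat\pi_{2T}$. Almost surely, the event $\Omega$ of Lemma 3 holds for all large dyadic $T$. So, whenever $\lambda$ bounds the densities of all $\pi_j$,

$$\mathbb P(\Gamma_{T,\lambda}\mid\mathcal G)\le KT^{-2\kappa_0}\le T^{-\kappa_0}\quad\text{for all large dyadic }T.$$

On the other hand, $\Gamma_{T,\lambda}\cap\{\mathbb P(\Gamma_{T,\lambda}\mid\mathcal G)\le T^{-\kappa_0}\}$ has probability at most $T^{-\kappa_0}$. By the Borel–Cantelli lemma, for such $\lambda$ the event $\Gamma_{T,\lambda}$ occurs for only finitely many dyadic $T$.

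Thus $\hat\pi_{2^k}$ converges at the stated rate to a measure $\pi$ with bounded density. As $f$ is continuous, $\pi$ is invariant, and hence a mixture of the $\pi_j$. It charges the open positivity set of some $\pi_j$, so the orbit enters that set. The orbit then stays in the support of $\pi_j$, which is forward invariant and misses the positivity sets of the other cycles. Hence $\pi=\pi_j$. Every limit point of the full sequence $\hat\pi_T$ is invariant and bounded by $2\pi$, so it equals $\pi$ by (a). ∎

From now on, $h_0,\dots,h_{p-1}$ is the cycle belonging to $\pi$, with $Lh_i=h_{i+1}$ and indices modulo $p$. We call $p$ the *period* and put

$$U=\bigcup_i\{h_i>0\},\qquad A=\overline U,\qquad V=\operatorname{span}(h_0,\dots,h_{p-1}).$$

## IV. Approximated Models

### A. The Operator of the Frozen Model

Construct the frozen model from the exact states $x_0,\dots,x_m$ and independent noise. Let $\mathcal N_m(x)$ be its transition kernel from time $m$ on, and let $L_m$ be the associated Markov operator. Since $\mathcal N_m(x)$ is the law of $f(x)$ given $\mathcal F_m$,

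$$L_m=\mathbb E[L\mid\mathcal F_m].$$

The martingale $\mathbb E[M\mid\mathcal F_m]$ is almost surely bounded. Theorem 1 therefore gives

$$\|L_m\rho\|_+\le K\|\rho\|\qquad\text{for all }m\text{ and }\rho\in\mathcal B.\tag{13}$$

**Proposition 2.** *There are $\kappa_1=\kappa_1(n,\nu)>0$ and random variables $\varepsilon_m$ with $\mathbb P(\varepsilon_m>m^{-\kappa_1})\to0$ such that the following hold almost surely.*

*(a) If finitely many nonnegative $\rho_c\in\mathcal B$ sum to some $h_i$, then*

$$\sum_c\|(L_m-L)\rho_c\|_1\le\varepsilon_m\sum_c\|\rho_c\|.$$

*(b) For all sufficiently large $m$, all $t$ and all $\rho\in\mathcal B$,*

$$\operatorname{dist}_{L^1}(L_m^t\rho,V)\le K(\theta^t+t\varepsilon_m)\|\rho\|.$$

*Proof.* (a) Put $\zeta_m(x)=\int\min(1,|y-f(x)|)\,\mathcal N_m(x)(dy)$. Convolve $(L_m-L)\rho_c$ with a smooth mollifier of scale $s\le1$. By (6) and (13), this changes it by at most $Ks^\beta\|\rho_c\|$ in $L^1$. The mollified function has $L^1$-norm at most $Cs^{-1}\int\zeta_m\rho_c$.

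Sum over $c$, and use $h_i\,dx\le p\,d\pi$ and $\sum_c\|\rho_c\|\ge1/C$. The choice $s=(\int\zeta_m\,d\pi)^{1/2}$ gives (a) with

$$\varepsilon_m=K\Big(\int\zeta_m\,d\pi\Big)^{\beta/2}.$$

To bound this quantity, let $r_m(x)=\min(1,\min_{t<m}|x-x_t|)$. This is a cost that vanishes at $x_0,\dots,x_{m-1}$. Theorem 2(b) gives $\int r_m\,d\pi\le Km^{-\kappa_0}$, and so $\pi(r_m>m^{-\kappa_0/2})\le Km^{-\kappa_0/2}$. On the complementary set, we use $d\pi\le Kw^{-n-1}dx$. By (3), $\mathbb E[\zeta_m(x)\mid\mathcal F_m]\le Cr_m(x)^\nu$, and hence

$$\mathbb E\int_{\{r_m\le m^{-\kappa_0/2}\}}\zeta_m\,w^{-n-1}\,dx\le Cm^{-\nu\kappa_0/2}.$$

Thus $m^{\nu\kappa_0/2}\int\zeta_m\,d\pi$ is bounded in probability, and $\kappa_1=\beta\nu\kappa_0/5$ is admissible.

(b) For each $x$, the mean of $\mathcal N_m(x)$ is an $L^2$-bounded martingale, and its variances are nonincreasing. By Fubini's theorem, almost surely $\mathcal N_m(x)$ converges for almost every $x$ to a possibly degenerate Gaussian law $\mathcal N_\infty(x)$.

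On $A$ we have $r_m\to0$. Since $\mathbb E[1_{\{r_m(x)\le s\}}\zeta_m(x)]\le Cs^\nu$ for every $s>0$, Fatou's lemma shows that $\mathcal N_\infty(x)=\delta_{f(x)}$ for almost every $x\in A$. Only finitely many states of the orbit lie outside $A$. By (3), for almost every $x\notin A$ the law $\mathcal N_\infty(x)$ is nondegenerate, so $q(x):=\mathcal N_\infty(x)(A)>0$.

Let $L_\infty$ be the operator of this limiting kernel. Weak convergence, (13) and compactness give $L_m\rho\to L_\infty\rho$ in $L^1$ for $\rho\in\mathcal B$, and then for all $\rho\in L^1$. The bound (13) passes to $L_\infty$. On functions supported in $A$, the operator $L_\infty$ equals $L$, and no mass leaves $A$.

For a density $\rho\in\mathcal B$, the mass that enters $A$ at step $t$ is $\int_{A^c}q\,L_\infty^t\rho$. These masses are summable. By Lemma 2, all $L_\infty^t\rho$ lie below one integrable function. Since $q>0$, it follows that $\int_{A^c}L_\infty^t\rho\to0$. The projection $\Pi$ maps functions supported in $A$ into $V$, so $\operatorname{dist}_{L^1}(L_\infty^t\rho,V)\to0$. By density, this holds for every $\rho\in L^1$.

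Both this convergence and $L_m^t\to L_\infty^t$, for fixed $t$, are uniform on the unit ball of $\mathcal B$, which is compact in $L^1$. The images of this ball under $L_m^t$, $t\ge1$, are uniformly bounded in $\mathcal B_+$, and so are their best approximants in $V$. By (8), there is a $t_0$ such that, for all large $m$ and all $\rho\in\mathcal B$,

$$L_m^{t_0}\rho=v+\rho',\qquad v\in V,\quad\|v\|_1\le K\|\rho\|,\quad\|\rho'\|\le\tfrac12\|\rho\|.$$

By (a), $\|L_m^tv-L^tv\|_1\le Kt\varepsilon_m\|v\|_1$ for $v\in V$. Applying the decomposition repeatedly to the remainder proves (b). ∎

The frozen model thus learns $f$ on the attractor $A$. Away from $A$ it stays uncertain, and this uncertainty returns stray trajectories to $A$.

### B. Approximation Error

**Theorem 3.** *Under Assumption 1, there is $\kappa=\kappa(n,\nu)>0$ with the following property. For every $\delta>0$ there is a constant $C_\delta$, depending also on $x_0$ and the law of $f$, such that for all $m\ge1$ and all $T\ge1$ the exact model $x$ and the frozen model $y$ admit a coupling with*

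$$\mathbb P\big(d_T(x,y)>C_\delta m^{-\kappa}\big)\le\delta,\qquad\mathbb P\big(\bar d_T(x,y)>C_\delta m^{-\kappa}\big)\le\delta+\mathbb P(p>1).$$

*Proof.* The laws coincide for $T\le m$, and finitely many values of $m$ can be absorbed into $C_\delta$. So let $T>m$ with $m$ large. We call an event *typical* if its probability tends to one as $m\to\infty$, uniformly in $T>m$.

*Step 1: a surrogate for the exact trajectory.* Take $g$ from Lemma 3. Continue $x_0,\dots,x_m$ by the $f$-orbit of a point $z$ that has density $g$ given $f$. By that lemma, the law of this path up to time $m+2T$ is within $o(1)$ of the exact law in total variation.

Let $W=\bigcup_{t\ge0}f^{-t}(U)$. We claim that $\int_Wg\to1$ in probability. Let $B$ be the first ball contained in $U$ in a fixed enumeration of the rational balls. By Theorem 2(b), $B$ is a function of the trajectory, so it typically equals some $\mathcal F_m$-measurable ball $B_m$. By the same theorem, the exact path typically visits $B_m$ between times $m+1$ and $2m$. The continued path therefore does so too, and $z\in W$ is typical.

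Let $\tilde x$ be the continued path with $z$ conditioned to lie in $W$. If $\Omega$ fails or $\int_Wg<1/2$, put $\tilde x=x$. The law of $\tilde x$ is still within $o(1)$ of the exact law.

We now condition on $f$. From time $m+1$ on, $\tilde x$ and $y$ are Markov chains with operators $L$ and $L_m$. The argument for (11) shows that the density of $y_{m+1}$ typically has $\mathcal B$-norm at most $CT^a$, as does $g$.

*Step 2: blocks forget their history.* Let $N$ be the power of two in $(m^\kappa/2,m^\kappa]$, with $\kappa$ chosen below. Typically $N\ge p$, $\varepsilon_m\le m^{-\kappa_1}$, and Proposition 2(b) applies. We work on the intersection of all these typical events.

Let $\mathcal P$ consist of the dyadic cubes of side $1/N$ that meet $A$, together with one remaining cell. By (7), Lemma 2 applies with $\Lambda\le KN^{n+1}$. Discard $\lceil C\log T\rceil$ steps after time $m$, and cut the remaining time into blocks of length $N^2$. The *history* of a block is the sequence of cells visited from time $m+1$ until just before the block. Its *word* is the sequence of cells of its last $N^2-N$ states. Let $\omega_i$ be the law of a word generated by $f$ from the density $h_i$.

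For each block of either chain, we claim that

$$\begin{gathered}\text{the law of the word given the history is within }K/N\text{ of a mixture of the }\omega_i,\\\text{in total variation and on average over the history.}\end{gathered}\tag{14}$$

The mixture weights may depend on the history.

Define $\rho_c$ as in Lemma 2, where $c$ runs over the histories. For $\tilde x$, use $L$ and $g$. For $y$, use $L_m$ and the density of $y_{m+1}$. Because of the discarded steps, $\sum_c\|\rho_c\|\le KN^a$ in both cases. Let $\psi_c$ be the density of the first state of the word, restricted to the event that the history is $c$.

For $y$, we have $\psi_c=L_m^N\rho_c$. For $\tilde x$, note that $f^{-1}(W)=W$ up to a null set, because $\pi$ is invariant and equivalent to Lebesgue measure on $U$. Hence $\psi_c=1_WL^N\rho_c/\int_Wg$. Multiplication by $1_W$ fixes the $h_i$ and annihilates the other cycles. By Proposition 2(b) and (12), in both cases

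$$\sum_c\operatorname{dist}_{L^1}(\psi_c,V)\le KN^a(\theta^N+N\varepsilon_m).$$

Replace $\psi_c$ by $\sum_ih_i\int_{\{h_i>0\}}\psi_c$, and put the missing mass on $h_0$. The result is a nonnegative combination of the $h_i$ with the same mass as $\psi_c$. It differs from $\psi_c$ by at most $3\operatorname{dist}_{L^1}(\psi_c,V)$.

For $y$, it remains to compare $\omega_i$ with the law of the word generated from $h_i$ by $L_m$. Exchange $L_m$ for $L$ one step at a time. The error at step $t$ is at most

$$\sum_{c\in\mathcal P^t}\sum_{P\in\mathcal P}\|(L_m-L)1_P(h_i)_c\|_1,$$

where $(h_i)_c$ is formed with $L$. The functions $1_P(h_i)_c$ sum to $h_{i+t}$. By Proposition 2(a) and Lemma 2, the total error over at most $N^2$ steps is at most $KN^a\varepsilon_m$.

All errors together are at most $KN^a(\theta^N+m^{-\kappa_1})$ for some $a=a(n,\nu)$. The choice $\kappa=\min(1/3,\kappa_1/(a+1))$ proves (14).

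*Step 3: coupling.* Consider one of the two chains. In each block, given the history, couple the word maximally with an ideal word. The ideal word is drawn by choosing a phase $i$ with the weights in (14) and then sampling from $\omega_i$. We use fresh auxiliary randomness in each block. Since earlier words are part of the history, earlier auxiliary draws do not affect these conditional laws.

From the ideal word, extract the $N^2-2N$ letters that start at offset $(-i)\bmod p$. Whatever the phase and the history, they have the law of the cells of an $f$-orbit started from $h_0$. The extracted words are therefore independent and identically distributed, with the same law for both chains. We couple the chains so that their sequences of extracted words coincide. All these constructions are measurable in $f$.

In a given block, both chains agree with their ideal words with probability at least $1-K/N$. In that case, $N^2-2N$ of their states can be matched in order, and each matched pair lies in one cube of diameter $\sqrt n/N$. The states up to time $m$ are identical. Hence, on the typical event,

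$$\mathbb E[d_T(\tilde x,y)\mid f]\le\frac KN+\frac{C\log T+N^2}{T}\le Km^{-\kappa}.$$

If $p=1$, all offsets vanish and the same bound holds for $\bar d_T$.

Finally, couple $\tilde x$ maximally with an exact trajectory of length $T$. Markov's inequality gives

$$\mathbb P\big(d_T(x,y)>C_\delta m^{-\kappa}\big)\le o(1)+\mathbb E\min(1,K/C_\delta).$$

This is at most $\delta$ for large $m$ and $C_\delta$. For $\bar d_T$, we add $\mathbb P(p>1)$. ∎

**Corollary 1.** *The Wasserstein-$1$ distance between the laws of $J_T$ under the exact and frozen models tends to zero as $m\to\infty$, uniformly over all horizons and all costs.*

*Proof.* By (4) and Theorem 3, it is at most $C_\delta m^{-\kappa}+\delta$ for every $\delta>0$. ∎

### C. Failure of the Sliding Window

**Theorem 4.** *Under Assumption 1, there are a cost $\varphi$ and a constant $c_*>0$ such that the following holds for every $m\ge0$. Under the sliding model $y$, the average $J_T(y)$ converges almost surely to a deterministic number. Under the exact model, $J_T(x)$ converges almost surely to a nonconstant random variable. Moreover,*

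$$\liminf_{T\to\infty}\ \inf_{\text{couplings}}\ \mathbb E\,d_T(x,y)\ge c_*.$$

*Proof.* By Theorem 2, $J_T(x)\to\int\varphi\,d\pi$ for every cost. Suppose that this limit were almost surely constant for each cost in a countable measure-determining family. Then $\pi$ would be deterministic, and invariance would give $\int|f|^2d\pi=\int|x|^2d\pi$ almost surely. This is impossible, because $f$ would be a Gaussian element of $L^2(\pi;\mathbb R^n)$ with nonzero covariance. So we can fix a cost with

$$c_*:=\inf_{b\in\mathbb R}\mathbb E\Big|\int\varphi\,d\pi-b\Big|>0.$$

The windows $(y_{t-m},\dots,y_t)$, $t\ge m$, form a Markov chain on the open set $\mathcal O$ of tuples with distinct entries. We show that their time-averaged laws are tight in $\mathcal O$. For $m=0$ this follows from (1), so let $m\ge1$. Constants may now depend on $m$.

Let $\mathcal H$ be the direct sum of the RKHSs of the covariances of the $f_i$. Let $\mathcal H_t$ be spanned by the kernel sections at $y_{t-m},\dots,y_{t-1}$, and let $R_t$ be the orthogonal projection onto it. Let $v_t\in\mathcal H_t$ interpolate the residuals $y_{s+1}-\mu(y_s)$ at these points, where $\mu$ is the mean function of $f$. Adding the new transition and dropping the oldest one gives

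$$v_{t+1}=R_{t+1}(v_t+\chi_t),$$

where $\|\chi_t\|_{\mathcal H}^2$ has the chi-squared law with $n$ degrees of freedom.

Let $s_t$ be the minimum of $1$ and the pairwise distances of $y_{t-m},\dots,y_{t+m-1}$. By Lemma 1 with $k=2m$, we have $\sup_t\mathbb Es_t^{-1/2}<\infty$. By (1) and (2), the Gram matrices of these $2m$ points have eigenvalues between $c_0s_t^{2\nu}/(2m)$ and $2mC_0$. For $v\in\mathcal H_t$ and $v'=R_{t+m}\cdots R_{t+1}v\in\mathcal H_{t+m}$, these bounds and Pythagoras' theorem give

$$\frac{c_0s_t^{2\nu}}{4m^2C_0}\|v\|_{\mathcal H}^2\le\|v-v'\|_{\mathcal H}^2\le m\big(\|v\|_{\mathcal H}^2-\|v'\|_{\mathcal H}^2\big).$$

Hence, for some $c>0$,

$$\|v_{t+m}\|_{\mathcal H}\le(1-cs_t^{2\nu})\|v_t\|_{\mathcal H}+\sum_{j=t}^{t+m-1}\|\chi_j\|_{\mathcal H}.$$

Taking expectations and summing yields $\sum_{t=m}^T\mathbb E[s_t^{2\nu}\|v_t\|_{\mathcal H}]\le CT$. We also have $|y_t|\le C(1+\|v_t\|_{\mathcal H})$. Together with the bound on $\mathbb Es_t^{-1/2}$, this proves tightness.

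The transition kernel is weakly continuous on $\mathcal O$, so the Krylov–Bogolyubov argument gives an invariant law. The $(m+1)$-step kernel has a strictly positive density. Every invariant law is therefore equivalent to Lebesgue measure, so the invariant law is unique and ergodic. The window at time $m+1$ has a density, and Birkhoff's theorem gives $J_T(y)\to b$ almost surely for a constant $b$.

By (4), every coupling satisfies $\mathbb E\,d_T(x,y)\ge\mathbb E|J_T(x)-b|-\mathbb E|J_T(y)-b|$. The right side does not depend on the coupling, and its limit is at least $c_*$. ∎

## V. Discussion

Along a given history, the sliding model has a one-step variance at least as large as that of the exact model [1]. Theorem 4 shows that this conservatism does not carry over to long horizons. The sliding model reports no uncertainty about the long-run average cost, although the posterior is uncertain about it. The frozen model uses the same formulas and the same amount of memory, and by Corollary 1 it recovers this uncertainty as $m\to\infty$.

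The results have three limitations. First, Theorem 3 compares laws, through a coupling that depends on the horizon. It does not say that a simulation tracks the orbit of a given sample $f$. Second, the exponent $\kappa$ is small and not optimized, and $C_\delta$ is not explicit because it depends on the random spectral gap. Third, roughness is essential to the method. A smooth sample can contract a ball to a fixed point, and then Theorem 2 fails. Proposition 1 covers a squared exponential kernel once an arbitrarily small rough component is added, with constants that depend on its size. Whether the frozen model is accurate over all horizons for the squared exponential kernel alone remains open.

## Conclusion

For noise-free GPDMs that satisfy Assumption 1, a memory polynomial in the inverse accuracy suffices, at any fixed confidence level, to simulate trajectories of every length in edit distance. The choice of stored transitions is decisive. Keeping the first ones preserves the long-time law of the exact model, whereas keeping the last ones leaves an error that no window length removes.
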